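# Walrasian Equilibria in K-User Multiple-Input Single-Output Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ links in a multiple-input single-output interference channel with single-user decoding. For $K=2$, Mochaourab and Jorswieck modeled the links as an exchange economy and found its unique Walrasian equilibrium. They left $K\ge3$ open. We extend their economy to every $K$, with one good per receiver and closed-form demands. If the interference graph under maximum ratio transmission is strongly connected, an equilibrium exists for every number of antennas and every noise level. Each equilibrium is Pareto optimal, lies in the core of the economy, and weakly dominates the Nash equilibrium. If in addition all transmitters can zero-force, we prove uniqueness and give a convergent coordination mechanism in two cases. In the first, which contains the two-user setting, each transmitter has collinear cross channels. In the second, an explicit inequality holds, as it does at high signal to noise ratio. These two results cannot extend to all channels. Three links have several equilibria on an open set of channels. When $K$ is part of the input, clearing the market to within a small absolute constant is PPAD-hard, even with two antennas per transmitter.

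## I. Introduction

Consider $K$ transmitters, each with $N$ antennas, that serve $K$ single-antenna receivers in a common band. In this multiple-input single-output (MISO) interference channel (IFC), selfish links use maximum ratio transmission (MRT), and the resulting Nash equilibrium is generally inefficient [2]. A coordination mechanism should lead to a Pareto optimal point that the links have reason to accept. We first recall what is known about such points and then how they can be reached.

### A. Description of Pareto Optimal Points

In [3], the efficient beamforming vectors are described by $K(K-1)$ complex parameters. In [4], they are described by $K(K-1)$ interference limits and shown to have a regularized inverse form. In [5], $2K-2$ real parameters suffice. These descriptions do not select an operating point.

Mochaourab and Jorswieck [1] select one for two links by treating the beamforming parameters as goods. They prove that the Walrasian equilibrium is unique and obtain its price ratio from a quintic [1, Theorem 4]. The equilibrium lies in the core and is reached by bisection. For $K\ge3$, a link's utility would depend on parameters held by other links, and the extension is left open [1, Section V-A].

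We remove this obstacle by trading interference quotas in place of beamforming parameters. All quotas at the same receiver form one good. The interference limits come from [4], and licenses priced per receiving site go back to Montgomery's work on pollution markets [10].

### B. Coordination of More Than Two Links

Virtual signal to interference plus noise ratio (SINR) beamforming [6] is proven Pareto optimal for two links. Interference pricing [7] seeks stationary points of a sum utility. The pairwise updates in [4] aim at a necessary condition for Pareto optimality. In [8], the Kalai–Smorodinsky solution is computed for any $K$. Coalitional stability is studied in [9], with cooperation restricted to zero forcing (ZF) or Wiener filtering. To our knowledge, the equilibrium of [1] has not been extended beyond two links.

For strongly connected interference graphs, we prove the following.

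1. A Walrasian equilibrium exists for all $K\ge2$, $N\ge1$ and positive noise powers. Every equilibrium is Pareto optimal in the whole SINR region and lies in the core of the economy (Theorem 2).
2. Suppose all transmitters can zero-force. If each has collinear cross channels, the equilibrium is unique and can be reached without an arbitrator (Theorem 3). For other channels, an explicit inequality guarantees uniqueness and geometric convergence of a price adjustment process (Theorem 4).
3. Uniqueness fails on an open set of three-user channels for every $N\ge2$ (Theorem 5). For unbounded $K$, approximate market clearing is PPAD-hard already with $N=2$ (Theorem 6).

The existence proof follows the fixed point tradition of [11]. The collinear case is related to the public goods networks of Elliott and Golub [12], and its proof uses the monotonicity argument familiar from power control [13]. Hardness for general markets is known [14], [15], and from [14] we take the idea of using a small submarket as an amplifier. Those reductions use traders with linear or other prescribed utilities. Here every utility and endowment is dictated by the channels, so a different construction is needed.

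*Outline:* Section II gives the model. Section III defines the economy and solves the consumer problem. Section IV treats existence and coordination, and Section V treats multiplicity and hardness. Section VI concludes.

*Notations:* Vectors and matrices are boldface, and vector inequalities are componentwise. $\|\cdot\|$ is the Euclidean or spectral norm. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

## II. Preliminaries

### A. System and Channel Model

The channel from transmitter $k$ to receiver $\ell$ is $\mathbf h_{k\ell}\in\mathbb C^N$, with $\mathbf h_{kk}\ne\mathbf 0$. Transmitter $k$ uses a beamforming vector $\mathbf w_k$ with $\|\mathbf w_k\|\le1$. Put $G_{k\ell}(\mathbf w)=|\mathbf h_{k\ell}^H\mathbf w|^2$. The noise plus interference and the SINR at receiver $k$ are
$$t_k=\sigma_k^2+\sum_{j\ne k}G_{jk}(\mathbf w_j),\qquad \phi_k=\frac{G_{kk}(\mathbf w_k)}{t_k},$$
where $\sigma_k^2>0$. The SINR region is the set of achievable tuples $(\phi_1,\dots,\phi_K)$. Scaling all channels into receiver $k$ by $\sigma/\sigma_k$ gives an equivalent network with common noise power $\sigma^2$.

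The *cross channels* of transmitter $k$ are the vectors $\mathbf h_{k\ell}$ with $\ell\ne k$. Let $\boldsymbol\Pi_k$ be the orthogonal projector onto their span, and let $\boldsymbol\Pi_k^\perp=\mathbf I-\boldsymbol\Pi_k$. Transmitter $k$ *can zero-force* if $\boldsymbol\Pi_k^\perp\mathbf h_{kk}\ne\mathbf 0$. This holds for generic channels when $N\ge K$.

### B. Noncooperative Operation

In the Nash equilibrium, transmitter $k$ uses $\mathbf w_k^{\rm MRT}=\mathbf h_{kk}/\|\mathbf h_{kk}\|$. Define
$$\omega_{k\ell}=G_{k\ell}(\mathbf w_k^{\rm MRT})\ \ (\ell\ne k),\qquad \omega_{kk}=0,\qquad T_k=\sigma_k^2+\sum_j\omega_{jk}.$$
The Nash SINR is $\phi_k^{\rm NE}=\|\mathbf h_{kk}\|^2/T_k$. We make the following assumption throughout.

**Assumption 1.** $K\ge2$, and the directed graph with an edge $k\to\ell$ whenever $\omega_{k\ell}>0$ is strongly connected.

Generic channels satisfy it, since all their $\omega_{k\ell}$ with $\ell\neq k$ are positive. Let $\boldsymbol\Omega=[\omega_{k\ell}]$, $\mathbf T=\operatorname{diag}(T_k)$ and $\mathbf M=\mathbf T-\boldsymbol\Omega$.

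**Lemma 1.** *Column $k$ of $\mathbf M$ sums to $\sigma_k^2$. The inverse $\mathbf M^{-1}$ exists and has strictly positive entries.*

*Proof:* The column sums follow from the definition of $T_k$. The matrix $\boldsymbol\Omega\mathbf T^{-1}$ is nonnegative and irreducible, with column sums below one. Hence $\mathbf M^{-1}=\mathbf T^{-1}\sum_{n\ge0}(\boldsymbol\Omega\mathbf T^{-1})^n$ is positive. ∎

## III. Exchange Economy

### A. Exchange Economy Model

The consumers are the links, and good $\ell$ is the quota for interference at receiver $\ell$. Consumer $k$ is endowed with $\omega_{k\ell}$ units of good $\ell$. Holding a good $\ell\ne k$ permits it to interfere with receiver $\ell$. Holding good $k$ withdraws quota from its own interferers. For a bundle $\mathbf x\in\mathbb R_+^K$ with $x_k<T_k$, the utility of consumer $k$ is
$$U_k(\mathbf x)=\frac{\max\{G_{kk}(\mathbf w):\ \|\mathbf w\|\le1,\ G_{k\ell}(\mathbf w)\le x_\ell\ \text{for all }\ell\ne k\}}{T_k-x_k}.$$
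It depends only on the consumer's own bundle.

For $K=2$, this is the economy of [1] up to labels and units. An amount $\lambda$ of good 1 in [1] is an amount $\lambda\|\mathbf h_{12}\|^2$ of our good 2, and symmetrically for the other good.

### B. Consumer Demand

At prices $\mathbf p\ge\mathbf 0$, consumer $k$ maximizes $U_k(\mathbf x)$ subject to $\sum_\ell p_\ell x_\ell\le\sum_\ell p_\ell\omega_{k\ell}$. Define
$$\mathbf b=\mathbf M\mathbf p,\qquad \mathbf Q_k=\sum_{\ell\ne k}p_\ell\mathbf h_{k\ell}\mathbf h_{k\ell}^H,\qquad q_k(\mathbf w)=\mathbf w^H\mathbf Q_k\mathbf w.$$
Note that $b_k+q_k(\mathbf w_k^{\rm MRT})=p_kT_k$. We call $\mathbf p$ *feasible* if $\mathbf p>\mathbf 0$, $\mathbf b\ge\mathbf 0$, and $b_k>0$ for every transmitter $k$ that can zero-force.

**Theorem 1.** *If every consumer has an optimal bundle, then $\mathbf p$ is feasible. For feasible $\mathbf p$, the optimal bundles of consumer $k$ are exactly*
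$$x_\ell=G_{k\ell}(\mathbf w_k)\ \ (\ell\ne k),\qquad x_k=T_k-\frac{b_k+q_k(\mathbf w_k)}{p_k},\tag{1}$$
*where $\mathbf w_k$ maximizes*
$$R_k(\mathbf w)=\frac{p_kG_{kk}(\mathbf w)}{b_k+q_k(\mathbf w)}$$
*subject to $\|\mathbf w\|\le1$ and $G_{kk}(\mathbf w)>0$. The optimal utility is $R_k(\mathbf w_k)$. If $b_k>0$, the maximizer is unique up to phase and equals*
$$\mathbf v_k=\frac{(b_k\mathbf I+\mathbf Q_k)^{-1}\mathbf h_{kk}}{\|(b_k\mathbf I+\mathbf Q_k)^{-1}\mathbf h_{kk}\|}.\tag{2}$$

*Proof:* See Appendix A. ∎

The form of (2) is familiar from [4]–[6]. Here the budget determines the regularization $b_k$. To compute its demand, transmitter $k$ needs only the prices, its outgoing channels and $T_k$.

## IV. Walrasian Equilibrium

### A. Existence and Efficiency

A *Walrasian equilibrium* consists of prices and optimal bundles for which the demand for each good equals its supply. By (1), the excess demand for good $k$ is
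$$z_k=t_k-\frac{b_k+q_k(\mathbf w_k)}{p_k}.\tag{3}$$
In equilibrium $\mathbf z=\mathbf 0$, so the utility $R_k(\mathbf w_k)$ is the realized SINR $\phi_k$.

Lemma 1 gives $\sum_kb_k=\sum_k\sigma_k^2p_k$. Therefore Walras' law
$$\sum_kp_kz_k=0\tag{4}$$
holds for every beamforming profile inserted in (3), whether or not it is optimal.

A coalition $\mathcal S$ that relies on its own endowment faces MRT from the other links. It may use any beamforming vectors that satisfy
$$\sum_{k\in\mathcal S}G_{k\ell}(\mathbf w_k')\le\sum_{k\in\mathcal S}\omega_{k\ell}\qquad\text{for all }\ell\notin\mathcal S.\tag{5}$$
An outcome is in the *core* if no coalition can in this way raise the SINR of one member without lowering that of another. Because of (5), this differs from the coalitional game in [9], where outsiders hold no quotas.

**Theorem 2.** *Under Assumption 1, a Walrasian equilibrium exists. Every Walrasian equilibrium lies in the core, is Pareto optimal in the SINR region, and satisfies $\phi_k\ge\phi_k^{\rm NE}$ for all $k$. The inequality is strict for each transmitter that can zero-force.*

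*Proof:* Existence is proven in Appendix B. Suppose that a coalition $\mathcal S$ improves on an equilibrium, and evaluate (3) at the equilibrium prices and the new profile. For $\ell\notin\mathcal S$, (5) gives $z_\ell=t_\ell'-T_\ell\le0$. For $k\in\mathcal S$, we have $\phi_k'\ge\phi_k\ge R_k(\mathbf w_k')$, so $z_k\le0$, with strict inequality for one member. This contradicts (4). The coalition of all links gives Pareto optimality, and single links give $\phi_k\ge\phi_k^{\rm NE}$.

Now suppose that transmitter $k$ can zero-force and $\phi_k=\phi_k^{\rm NE}$. Then $b_k>0$ and MRT maximizes $R_k$. By (2), $\mathbf h_{kk}$ is an eigenvector of $\mathbf Q_k$. Its eigenvalue is $\sum_\ell p_\ell\omega_{k\ell}>0$, so $\mathbf h_{kk}$ lies in the span of the cross channels, a contradiction. ∎

Assumption 1 cannot simply be dropped. Let $K=2$ and $\omega_{12}>0=\omega_{21}$, and suppose that transmitter 1 can zero-force. In an equilibrium, the last argument would give $\phi_1>\|\mathbf h_{11}\|^2/\sigma_1^2$, which is impossible.

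### B. Coordination with Collinear Cross Channels

Suppose that the cross channels of each transmitter span a line and that every transmitter can zero-force. This covers the setting of [1], and also rings in which each transmitter disturbs one receiver. Put $g_{k\ell}=\|\mathbf h_{k\ell}\|^2$ for $\ell\ne k$, $g_{kk}=0$, and $\lambda_k=\|\boldsymbol\Pi_k\mathbf w_k^{\rm MRT}\|^2\in(0,1)$. For $s\in[0,T_k/\lambda_k]$, let $\mathbf w_k(s)$ be the unit vector along
$$\boldsymbol\Pi_k^\perp\mathbf h_{kk}+\frac{T_k-\lambda_ks}{T_k+(1-\lambda_k)s}\,\boldsymbol\Pi_k\mathbf h_{kk}.$$
The fraction decreases strictly from one (MRT) to zero (ZF). Hence
$$Y_k(s)=\lambda_k-\|\boldsymbol\Pi_k\mathbf w_k(s)\|^2$$
increases continuously and strictly from $0$ to $\lambda_k$.

Consider the following rule. In each round, transmitter $k$ learns $t_k$ from its own receiver and moves to $\mathbf w_k(s_k)$, where
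$$s_kY_k(s_k)=T_k-t_k.\tag{6}$$
The rule needs no arbitrator and no messages between links. Below, uniqueness always means uniqueness of the bundles, and of the prices up to a common factor.

**Theorem 3.** *Under Assumption 1, suppose that every transmitter has collinear cross channels and can zero-force. Then the Walrasian equilibrium is unique. Rule (6) converges to its beamforming vectors from any initial values $s_k\in(0,T_k/\lambda_k]$.*

*Proof:* For feasible prices put $s_k=\sum_\ell g_{k\ell}p_\ell/p_k>0$. Then $b_k=p_k(T_k-\lambda_ks_k)>0$ and $\mathbf Q_k=p_ks_k\boldsymbol\Pi_k$, so (2) equals $\mathbf w_k(s_k)$. With $y_k=Y_k(s_k)$, we obtain
$$t_k=T_k-\sum_jg_{jk}y_j,\qquad z_k=s_ky_k-\sum_jg_{jk}y_j.$$
The function $F_k(y)=yY_k^{-1}(y)$ is an increasing bijection from $[0,\lambda_k]$ onto $[0,T_k]$. Define $\Psi_k(\mathbf y)=F_k^{-1}(\sum_jg_{jk}y_j)$ for $\mathbf 0\le\mathbf y\le\boldsymbol\lambda$. Every equilibrium gives a positive fixed point of $\Psi$, and (6) is the iteration $\mathbf y\leftarrow\Psi(\mathbf y)$.

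The map $\Psi$ is continuous and monotone. Since $F_k(y)/y$ is strictly increasing, $\Psi(\alpha\mathbf y)>\alpha\Psi(\mathbf y)$ for $\mathbf y>\mathbf 0$ and $0<\alpha<1$. If two positive fixed points had $\alpha=\min_ky_k/y_k'<1$, then $\mathbf y\ge\Psi(\alpha\mathbf y')>\alpha\mathbf y'$, a contradiction. With Theorem 2, there is thus exactly one positive fixed point $\mathbf y^*$. It determines the $s_k$ and the bundles. The price vector is a positive eigenvector of the irreducible matrix $[g_{k\ell}/s_k]$, so it is unique up to scale by the Perron–Frobenius theorem.

Any admissible start lies between $\alpha\mathbf y^*$ and $\boldsymbol\lambda$ for some $\alpha\in(0,1)$. The iterates from these two points increase and decrease, respectively, to positive fixed points. Both limits equal $\mathbf y^*$, and monotonicity gives the claim. ∎

### C. Coordination by Price Adjustment

We now allow arbitrary cross channels, with common noise power $\sigma^2$, and assume that every transmitter can zero-force. By Lemma 1, $\sigma^2\mathbf M^{-1}$ is a positive matrix whose columns sum to one. Let $\kappa\in(0,1/K]$ be its smallest entry. Let $\mu_k$ be the smallest nonzero eigenvalue of $\sum_{\ell\ne k}\mathbf h_{k\ell}\mathbf h_{k\ell}^H$, and put
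$$\nu_k=\frac{\|\boldsymbol\Pi_k\mathbf h_{kk}\|^2}{\|\boldsymbol\Pi_k^\perp\mathbf h_{kk}\|^2},\qquad \varrho=\max_k\ \nu_k\min\Big\{\frac14,\frac{\sigma^2}{\kappa\mu_k}\Big\}.$$
An arbitrator who knows only $\mathbf M$ announces prices, collects the demands, and updates
$$\mathbf p\leftarrow\mathbf p+\mathbf M^{-1}(p_1z_1,\dots,p_Kz_K)^T.\tag{7}$$

**Theorem 4.** *Under Assumption 1, suppose that the noise powers are equal, every transmitter can zero-force, and*
$$8\varrho\le K\kappa^2.\tag{8}$$
*Then the Walrasian equilibrium is unique. Normalize its prices by $\sum_kp_k^*=1$. From any feasible prices with sum one, the iterates of (7) remain feasible and satisfy*
$$\|\mathbf p^{(n)}-\mathbf p^*\|_1\le2(1-K\kappa/2)^n.$$

*Proof:* See Appendix C. ∎

For fixed channels that permit ZF, (8) holds for all sufficiently small $\sigma^2$. Indeed, each column $\mathbf p$ of $\sigma^2\mathbf M^{-1}$ satisfies $p_k\ge\omega_{k\ell}p_\ell/T_k$. By Assumption 1, $\kappa$ therefore stays bounded away from zero as $\sigma^2\to0$, and so $\varrho\to0$.

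For fixed $K$ and $\sigma^2$ and independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ channels, (8) also holds with probability tending to one as $N\to\infty$. Here the $\omega_{k\ell}$, $\ell\neq k$, are independent unit exponentials. The law of $\kappa$ is thus independent of $N$, while $\nu_k\to0$ in probability.

## V. Discussion and Illustrations

Theorem 3 confines the cross channels of each transmitter to one line. We now show what can happen on two orthogonal lines.

Let $\mathbf A=[a_{k\ell}]$ be a real matrix with zero diagonal, such that $[|a_{k\ell}|]$ is irreducible and has column sums below one. Take $N=2$ and
$$\mathbf h_{kk}=\begin{pmatrix}1\\1\end{pmatrix},\qquad \mathbf h_{k\ell}=\begin{pmatrix}\sqrt{2a_{k\ell}^+}\\ \sqrt{2a_{k\ell}^-}\end{pmatrix}\ (\ell\ne k),\qquad \sigma_k^2=1-\sum_j|a_{jk}|.\tag{9}$$
Then $\omega_{k\ell}=|a_{k\ell}|$ and $T_k=1$, and Assumption 1 holds. Define
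$$u_k=\frac{(\mathbf A\mathbf p)_k}{p_k},\quad \psi_k=2\arctan u_k,\quad y_k=\sin\psi_k=\frac{2u_k}{1+u_k^2},\quad r_k=\cos\psi_k=1-u_ky_k.$$

**Lemma 2.** *For the channels (9) and feasible prices, $|u_k|<1$. The optimal bundles of consumer $k$ correspond to the transmit powers $\pi_k\in(0,1]$ with $(1-\pi_k)b_k=0$. Their utility is $2/(1-u_k^2)$, and*
$$z_k=1-\pi_kr_k-\sum_j\big[(1-\pi_j)|a_{jk}|+\pi_ja_{jk}y_j\big].\tag{10}$$

*Proof:* We have $b_k\mathbf I+\mathbf Q_k=p_k\operatorname{diag}(1+u_k,1-u_k)$. This matrix is positive definite if $b_k>0$. If $b_k=0$, feasibility forces cross channels on both axes, so it is again positive definite, and $R_k$ does not depend on the power. In both cases the maximizers of $R_k$ are, up to phase,
$$\mathbf w_k=\sqrt{\frac{\pi_k}{2(1+u_k^2)}}\begin{pmatrix}1-u_k\\1+u_k\end{pmatrix},\qquad(1-\pi_k)b_k=0.$$
Substitution gives $G_{kk}=2\pi_k/(1+u_k^2)$, $G_{k\ell}=\pi_k(|a_{k\ell}|-a_{k\ell}y_k)$ and $b_k+q_k=p_k\pi_kr_k$. Now use (3). ∎

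### A. Multiple Equilibria with Three Links

**Theorem 5.** *For $K=3$ and every $N\ge2$, there is a nonempty open set of channels with at least two Walrasian equilibria that have different SINR tuples.*

*Proof:* In (9), take
$$\mathbf A=\begin{pmatrix}0&-2/11&13/116\\-2/11&0&13/116\\2/11&2/11&0\end{pmatrix},\qquad \mathbf p=\begin{pmatrix}220\\99\\406\end{pmatrix}.$$
Then $\mathbf b=(156.5,\,13.5,\,348)^T$, $\mathbf u=(1/8,\,1/18,\,1/7)^T$ and $\mathbf y=(80,36,91)^T/325$. Both $(u_ky_k)_k$ and $\mathbf A^T\mathbf y$ equal $(10,2,13)^T/325$, so $\mathbf z=\mathbf 0$ by (10). The SINR tuple is $(128/63,\,648/323,\,49/24)$. The network is symmetric in links 1 and 2. Exchanging their prices therefore gives a second equilibrium with a different tuple.

The Jacobian of $\mathbf z$ with respect to $\mathbf p$ is
$$\mathbf J=\big(\operatorname{diag}(y_k/r_k)-\mathbf A^T\big)\,\mathbf D\,\big(\mathbf A-\operatorname{diag}(u_k)\big),$$
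where $\mathbf D$ is diagonal and positive. Here $(y_k/r_k)_k=(16/63,\,36/323,\,7/24)$, and the first factor has determinant $-0.00142\ldots\ne0$. The last factor has leading $2\times2$ minor $1/144-4/121\ne0$. Homogeneity and (4) give $\mathbf J\mathbf p=\mathbf 0$ and $\mathbf p^T\mathbf J=\mathbf 0^T$. Thus $\mathbf J$ has rank two, and its adjugate is a nonzero multiple of $\mathbf p\mathbf p^T$. In particular, its leading $2\times2$ block is invertible.

For $N>2$, pad the channels with zeros. Since $\mathbf b>\mathbf 0$, the demands depend smoothly on channels and prices. Fix $p_3$ and apply the implicit function theorem to $z_1=z_2=0$. By (4), $z_3=0$ as well, so both equilibria persist under all small channel perturbations. ∎

For $N\ge3$, this open set contains channels where every transmitter can zero-force. Thus (8) cannot be omitted from Theorem 4.

### B. Difficulty of Computing an Equilibrium

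For the channels (9), an *$\epsilon$-equilibrium* consists of feasible prices and powers as in Lemma 2 such that $|z_k|\le\epsilon$ for all $k$. The bundles are optimal and only market clearing is relaxed. Since $T_k=1$, the error is measured relative to the noise plus interference in the Nash equilibrium.

**Theorem 6.** *There is an absolute constant $\epsilon>0$ for which the following problem is PPAD-hard: given $K$ and a rational matrix $\mathbf A$ as in (9), find a rational $\epsilon$-equilibrium.*

*Proof:* See Appendix D. ∎

Unless all problems in PPAD are solvable in polynomial time, no polynomial-time method finds approximate equilibria in all these networks, even with full channel knowledge. The constant $\epsilon$ comes from a compactness argument, and we do not estimate it.

## VI. Conclusions

Interference quotas extend the two-user economy of [1] to any number of links. Existence, Pareto optimality and membership in the core hold for all strongly connected networks. When ZF is possible, uniqueness and convergent coordination hold for collinear cross channels and under (8). These conditions are sufficient, and we do not claim that they are necessary. In general, uniqueness fails with three links, and computation is PPAD-hard with two antennas.

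## Appendix A: Proof of Theorem 1

The budget constraint is equivalent to
$$p_k(T_k-x_k)\ge b_k+\sum_{\ell\ne k}p_\ell x_\ell.\tag{11}$$
Suppose that some $\mathbf w$ in the unit ball has $G_{kk}(\mathbf w)>0$ and $b_k+q_k(\mathbf w)\le0$. Taking $x_\ell=G_{k\ell}(\mathbf w)$ and $x_k\uparrow T_k$ then gives unbounded utility. Such a vector exists in each of the following cases:

- if $p_k=0$, take MRT;
- if $b_k<0$, take a small multiple of MRT;
- if $b_k=0$ and ZF is possible, take a ZF vector.

This proves the first claim.

Let $\mathbf p$ be feasible. The denominator of $R_k$ is positive whenever $G_{kk}(\mathbf w)>0$, because $b_k=0$ implies that $\mathbf h_{kk}$ lies in the span of the cross channels. If an affordable bundle has positive utility attained by $\mathbf w$, then (11) gives $U_k\le R_k(\mathbf w)$. Equality holds only for the bundle (1).

Conversely, let $R_k(\mathbf w)\ge R_k(\mathbf w_k^{\rm MRT})=\|\mathbf h_{kk}\|^2/T_k$. Then
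$$0<\frac{b_k+q_k(\mathbf w)}{p_k}=\frac{G_{kk}(\mathbf w)}{R_k(\mathbf w)}\le T_k.$$
So (1) is an affordable bundle with $0\le x_k<T_k$ and utility at least $R_k(\mathbf w)$. This characterizes the optimal bundles.

If $b_k>0$, then $b_k+q_k(\mathbf w)\ge\mathbf w^H(b_k\mathbf I+\mathbf Q_k)\mathbf w$, with equality exactly when $\|\mathbf w\|=1$. The equality case of the Cauchy–Schwarz inequality now gives (2). ∎

## Appendix B: Proof of Existence in Theorem 2

Let $\mathbf b$ range over the simplex $\{\mathbf b\ge\mathbf 0:\sum_kb_k=1\}$ and put $\mathbf p=\mathbf M^{-1}\mathbf b$. By Lemma 1, all prices are bounded away from zero.

Fix $\eta>0$. Put $\pi_k=\min(1,b_k/\eta)$ and $\mathbf w_k=\sqrt{\pi_k}\,\mathbf v_k$, with $\mathbf w_k=\mathbf 0$ if $b_k=0$. These vectors are continuous in $\mathbf b$, and so is $e_k=p_kz_k$ as defined by (3). Moreover, $b_k=0$ implies $e_k=p_kt_k>0$.

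By Brouwer's theorem, the map $\mathbf b\mapsto(\mathbf b+\mathbf e^+)/(1+\sum_ke_k^+)$ has a fixed point. There, $\mathbf e^+=(\sum_ke_k^+)\mathbf b$. If the sum were positive, every $e_k$ would be positive, contradicting (4). Hence $\mathbf e\le\mathbf 0$, and (4) gives $\mathbf e=\mathbf 0$. In particular, $\mathbf b>\mathbf 0$.

At this point $p_kt_k=b_k+\pi_kq_k(\mathbf v_k)$, so
$$\phi_k=R_k(\mathbf v_k)\Big(1-\frac{(1-\pi_k)b_k}{p_kt_k}\Big)\ge R_k(\mathbf v_k)\Big(1-\frac{\eta}{p_k\sigma_k^2}\Big).$$
Let $\eta\to0$ along a sequence on which $\mathbf b$ and all $\mathbf w_k$ converge. Since $\mathbf v_k$ maximizes $R_k$, the limit satisfies $\mathbf p>\mathbf 0$, $\mathbf b\ge\mathbf 0$, $\mathbf z=\mathbf 0$ and
$$\phi_k\,\big(b_k+q_k(\mathbf w)\big)\ge p_kG_{kk}(\mathbf w)\qquad\text{for all }\|\mathbf w\|\le1.$$
Inserting MRT gives $\phi_k>0$. Inserting a ZF vector, when one exists, gives $b_k>0$. Thus $\mathbf p$ is feasible. Since $z_k=0$, we have $\phi_k=R_k(\mathbf w_k)$, and the inequality says that $\mathbf w_k$ maximizes $R_k$. By Theorem 1, the limit is an equilibrium. ∎

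## Appendix C: Proof of Theorem 4

Feasible prices with sum one correspond to the convex set $\mathcal B=\{\mathbf b>\mathbf 0:\sum_kb_k=\sigma^2\}$. On this set $p_k\ge\kappa$. With $f_{k\ell}=p_\ell G_{k\ell}(\mathbf v_k)$, the update (7) becomes $\mathbf b\leftarrow\Gamma(\mathbf b)$, where
$$\Gamma_k=b_k+p_kz_k=\sigma^2p_k+\sum_{j\ne k}f_{jk}-\sum_{\ell\ne k}f_{k\ell}.\tag{12}$$
Condition (8) implies $\varrho\le\kappa/8\le1/16$.

*Invariance.* Fix $k$, and let $\mathbf W$ have the columns $\sqrt{p_\ell/b_k}\,\mathbf h_{k\ell}$, $\ell\ne k$. Put
$$\mathbf v=(\mathbf I+\mathbf W\mathbf W^H)^{-1}\mathbf h_{kk},\qquad \boldsymbol\chi=\mathbf W^H\mathbf v,\qquad \rho=\|\boldsymbol\chi\|^2/\|\mathbf v\|^2.$$
Then $f_{k\ell}=b_k|\chi_\ell|^2/\|\mathbf v\|^2$ and $\sum_\ell f_{k\ell}=b_k\rho$.

Each nonzero eigenvalue $x$ of $\mathbf W\mathbf W^H$ is at least $\kappa\mu_k/\sigma^2$. Taking the maximum over these eigenvalues, we have
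$$\|\mathbf v\|^2\ge\|\boldsymbol\Pi_k^\perp\mathbf h_{kk}\|^2,\qquad \|\boldsymbol\chi\|^2\le\|\boldsymbol\Pi_k\mathbf h_{kk}\|^2\max_x\frac{x}{(1+x)^2}.$$
Since $x/(1+x)^2\le\min(1/4,1/x)$, we obtain $\rho\le\varrho$. Hence $\Gamma_k\ge\sigma^2(\kappa-\varrho)>0$. By (4), $\Gamma$ preserves the coordinate sum, so it maps $\mathcal B$ into a compact subset of $\mathcal B$.

*Contraction.* A dot denotes the derivative in a direction $\dot{\mathbf b}$ with sum zero. Subtracting $\kappa$ from all entries of $\sigma^2\mathbf M^{-1}$ does not change its action on $\dot{\mathbf b}$. Since $\dot{\mathbf p}$ also has sum zero,
$$\sigma^2\|\dot{\mathbf p}\|_1\le(1-K\kappa)\|\dot{\mathbf b}\|_1,\qquad \sigma^2\|\dot{\mathbf p}\|_\infty\le\tfrac12\|\dot{\mathbf b}\|_1.\tag{13}$$
For fixed $k$, let $\mathbf D=\operatorname{diag}(\dot p_\ell/p_\ell-\dot b_k/b_k)_{\ell\ne k}$ and $\mathbf C=\mathbf W^H(\mathbf I+\mathbf W\mathbf W^H)^{-1}\mathbf W$. The eigenvalues of $\mathbf C$ lie in $[0,1]$. From $\dot{\mathbf W}=\frac12\mathbf W\mathbf D$ we get $\dot{\mathbf v}=-(\mathbf I+\mathbf W\mathbf W^H)^{-1}\mathbf W\mathbf D\boldsymbol\chi$, and therefore
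$$\dot{\boldsymbol\chi}=(\tfrac12\mathbf I-\mathbf C)\mathbf D\boldsymbol\chi,\qquad \mathbf v^H\dot{\mathbf v}=-\boldsymbol\chi^H(\mathbf I-\mathbf C)\mathbf D\boldsymbol\chi.$$
Thus the absolute derivatives of the $|\chi_\ell|^2$ sum to at most $\|\mathbf D\|\|\boldsymbol\chi\|^2$. The absolute derivative of $\|\mathbf v\|^2$ is at most $2\|\mathbf D\|\|\boldsymbol\chi\|^2$. The quotient rule gives
$$\sum_{\ell\ne k}|\dot f_{k\ell}|\le\varrho|\dot b_k|+\varrho(1+2\varrho)\,b_k\|\mathbf D\|,\qquad b_k\|\mathbf D\|\le|\dot b_k|+\frac{b_k\|\dot{\mathbf p}\|_\infty}{\kappa}.$$
Summing over $k$ and using (12) and (13),
$$\|\dot\Gamma\|_1\le\Big[1-K\kappa+4\varrho(1+\varrho)+\frac{\varrho(1+2\varrho)}{\kappa}\Big]\|\dot{\mathbf b}\|_1.$$
Because $\kappa\le1/2$ and $\varrho\le1/16$, the last two terms in the bracket total at most $4\varrho/\kappa\le K\kappa/2$. So $\Gamma$ is a contraction with factor $1-K\kappa/2$.

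The fixed points of $\Gamma$ are exactly the normalized equilibria. The theorem follows from Banach's theorem, (13), and the bound $2\sigma^2$ on the $\ell_1$-diameter of $\mathcal B$. ∎

## Appendix D: Proof of Theorem 6

We first reduce a circuit problem to a system of cubic equations. We then realize each equation by a pair of links.

### 1) From circuits to cubic equations

A Pure-Circuit instance has nodes and gates, and every node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node so that the following hold.

- NOT: if the input is a bit, the output is its negation.
- NOR: if both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- PURIFY (one input, two outputs): at least one output is a bit. If the input is a bit, both outputs equal it.

Finding a solution is PPAD-complete, even if every node is the input of exactly one gate [16, Corollary 2.3].

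For each node $i$, introduce variables $\zeta_i,\zeta_{i'}$ and equations $\zeta_i^3=\zeta_{i'}$ and $\zeta_{i'}^3=E_i$. Let $j$, and $l$ if present, be the inputs of the gate with output $i$. We set $E_i=-\zeta_j$ for NOT and $E_i=-\zeta_j-\zeta_l-1$ for NOR. The two outputs of a PURIFY gate receive $\zeta_j+\frac12$ and $\zeta_j-\frac12$.

Suppose that all equations hold within $0.01$, and let $Z$ be the largest $|\zeta_i|$ over the nodes. Then $(Z^3-0.01)^3\le2Z+1.01$, which forces $Z<1.15$. Also, $E_i\ge0.35$ implies $\zeta_{i'}>0.69$ and $\zeta_i>0.85$, and symmetrically for negative values.

Assign $1$ if $\zeta_i\ge0.85$, assign $0$ if $\zeta_i\le-0.85$, and assign $\bot$ otherwise. Whenever a gate prescribes an output bit, $E_i$ has the corresponding sign. Its absolute value is then at least $0.85$ for NOT, $0.7$ for NOR and $0.35$ for PURIFY. One of $|\zeta_j\pm\frac12|$ is always at least $\frac12$. Hence all gates are satisfied.

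After numbering all variables $1,\dots,n$, it suffices to solve
$$|\zeta_i^3-L_i|\le0.01,\qquad L_i=\sum_jB_{ij}\zeta_j+c_i.\tag{14}$$
Here $|c_i|\le1$, $B_{ij}\in\{0,\pm1\}$ and $B_{ii}=0$. Each row and column of $[B_{ij}]$ has at most two nonzero entries.

### 2) The network

Put $\theta=2\arctan(1/200)$. Then $\cos\theta$ is rational, and so are
$$\gamma=\tan\theta=\frac{400}{39999},\qquad d=\frac{\cos2\theta}{\cos\theta},\qquad \Lambda=2\cos\theta\tan2\theta.$$
Since $d=(1-\gamma^2)/\sqrt{1+\gamma^2}$, we have $1-\frac32\gamma^2\le d<1$.

We use a small rational $\delta>0$ and then choose a rational $\epsilon\in(0,\delta^4]$. All $O(\cdot)$ and $o(1)$ terms refer to $\delta\to0$. They are uniform over instances, indices and $\epsilon$-equilibria.

The network has two hub links $0,0'$ and a pair of links $(i,+),(i,-)$ for each variable. For signs $s,s'$ and $j\ne i$, set
$$a_{00'}=a_{0'0}=\frac12,\qquad a_{(i,s),0}=\frac\epsilon n,\qquad a_{(i,s),(i,-s)}=-\gamma,$$
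$$a_{0,(i,s)}=\frac54\Big(1-d-\frac{s\delta^3c_i}{\Lambda}\Big),\qquad a_{(j,s'),(i,s)}=-\frac{ss'\delta^2B_{ij}}{2\Lambda\cos\theta}.$$
All other entries vanish. For small $\delta$, we have $a_{0,(i,s)}>0$ and all absolute column sums are below $3/4$. Link $0$ is connected to every other link in both directions, so $\mathbf A$ is admissible in (9).

Given an $\epsilon$-equilibrium, define
$$\zeta_i=\frac{y_{(i,+)}-y_{(i,-)}}{2\delta\cos\theta}.\tag{15}$$
These numbers are computable from the prices in polynomial time. We show that they satisfy (14).

### 3) The hub

Rows $0$ and $0'$ of $\mathbf A$ are nonnegative. Both hub transmitters can therefore zero-force, and they use full power. From $u_0p_0\ge p_{0'}/2$ and $u_{0'}p_{0'}=p_0/2$, we get $u_0,u_{0'}\in[0,1]$ and $u_0u_{0'}\ge1/4$. By (10),
$$|u_0y_0-y_{0'}/2|\le3\epsilon,\qquad |u_{0'}y_{0'}-y_0/2|\le\epsilon.$$
For $\epsilon=0$, multiplying the two equations gives $u_0u_{0'}=1/4$. If $u_0>1/2>u_{0'}$, then $y_0>y_{0'}$, which contradicts the first equation. The reverse case contradicts the second. So the only solution is $u_0=u_{0'}=1/2$, where $y_0=4/5$.

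By compactness, we can choose $\epsilon$, depending only on $\delta$, such that
$$|y_0-4/5|\le\delta^4.\tag{16}$$

### 4) An isolated pair

Consider the following system for $s=\pm$:
$$\begin{aligned}&u_sp_s=\beta-\gamma p_{-s},\qquad b_s=p_s-\beta-\gamma p_{-s},\qquad (1-\pi_s)b_s=0,\\ &\pi_sr_s=d-\gamma+\gamma\pi_{-s}(1+y_{-s}).\end{aligned}\tag{17}$$
Its variables range over the compact set given by $p_s,b_s,\pi_s,\beta\in[0,1]$, $u_s\in[-1,1]$ and $\max(p_+,p_-)=1$.

**Lemma 3.** *The only solution of (17) has $p_\pm=\pi_\pm=1$, $\psi_\pm=\theta$, $\beta=\gamma+1/200$ and $b_\pm=1-\beta-\gamma>0$.*

*Proof:* The last equation gives $r_s\ge d-\gamma>0.989$, so $|u_s|<0.08$.

Suppose that $\pi_+<1$. Then $b_+=0$ and $b_-=(1+\gamma)(p_--p_+)\ge0$, so $p_-=1$. The first two equations yield
$$p_+=\frac{2\gamma}{1-u_+}<1,\qquad u_-=\gamma\,\frac{1+u_+-2\gamma}{1-u_+}>0.83\gamma.$$
Thus $b_->0$, $\pi_-=1$ and $y_->1.6\gamma$. But then $\pi_+r_+=d+\gamma y_->1$, which is impossible. By symmetry, $\pi_+=\pi_-=1$.

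Write $\psi_\pm=m\pm\xi$, so that $|m|,|\xi|<0.16$. The sum and difference of the equations $r_s=d+\gamma y_{-s}$ give
$$\cos\xi\,\cos(m+\theta)=\cos2\theta,\qquad \sin\xi\,\sin(m-\theta)=0.$$
If $m=\theta$, the first equation forces $\xi=0$. Otherwise the second does. Hence $m\in\{\theta,-3\theta\}$, and $u_+=u_-=u:=\tan(m/2)$.

Adding the price equations gives $(u+\gamma)(p_++p_-)=2\beta\ge0$, which excludes $m=-3\theta$. Subtracting them gives $(u-\gamma)(p_+-p_-)=0$. So $p_\pm=1$ and $\beta=u+\gamma$. ∎

### 5) All pairs are close to the isolated solution

Put $\beta=\epsilon p_0/n$. Let $\bar p_i$ be the larger price in pair $i$, and let $\bar p=\max_i\bar p_i$. Feasibility gives $\beta\le p_{(i,s)}$ for all $i$ and $s$.

Divide $\beta$ and the values $p_{(i,s)},b_{(i,s)}$ by $\bar p_i$. By Lemma 2, (16) and the sparsity of $[B_{ij}]$, pair $i$ then satisfies (17) with errors $O(\delta^2\bar p/\bar p_i)$.

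For a pair with $\bar p_i=\bar p$, the errors are $O(\delta^2)$. By compactness and Lemma 3, its variables are within $o(1)$ of the isolated solution. In particular, $\beta\ge\bar p/100$ for small $\delta$. Hence $\bar p_i\ge\bar p/100$ for every $i$, and the same argument applies to all pairs.

We conclude that $\psi_{(i,s)}=\theta+o(1)$ and $b_{(i,s)}>0$. The latter gives $\pi_{(i,s)}=1$ exactly.

### 6) Each pair solves its cubic equation

All powers equal one, so (10), (15) and (16) give
$$r_{(i,s)}=d+\gamma y_{(i,-s)}+\frac{s\delta^3L_i}{\Lambda}+O(\delta^4).$$
Write $\psi_{(i,\pm)}=m\pm\xi$, where $m=\theta+o(1)$ and $\xi=o(1)$. Taking the sum and difference over $s$,
$$\cos\xi\,\cos(m+\theta)=\cos2\theta+O(\delta^4),\qquad -\sin\xi\,\sin(m-\theta)=\frac{\delta^3L_i}{2\tan2\theta}+O(\delta^4).$$
Dividing the first equation by $\cos\xi$ and applying the mean value theorem gives
$$m-\theta=-\frac{(1+o(1))\,\xi^2}{2\tan2\theta}+O(\delta^4).$$
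The second equation becomes $(1+o(1))\xi^3=\delta^3L_i+O(\delta^4)$. By (15), $\zeta_i=\cos m\sin\xi/(\delta\cos\theta)=(1+o(1))\xi/\delta$. Therefore
$$(1+o(1))\,\zeta_i^3=L_i+O(\delta).$$
At an index that maximizes $|\zeta_i|$, this implies $\frac12|\zeta_i|^3\le2|\zeta_i|+2$ for small $\delta$. So all $|\zeta_i|\le3$, and $|\zeta_i^3-L_i|=o(1)$. Fixing a sufficiently small $\delta$, and then $\epsilon$ as in (16), proves (14). Both constants are independent of the instance, so the reduction takes polynomial time. ∎
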